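# Where sieve least squares converges in ordinary differential equation models when the spline has too many knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares estimation of the constant parameters of a nonlinear ordinary differential equation (ODE) when an unknown time-varying coefficient is replaced by a spline with $q$ knots and the equation is solved numerically. A rapidly oscillating spline can allow wrong constants to reproduce the true trajectory, even in an identifiable model. We ask which of these constants the estimator selects. With $n$ observations and $q=o(n^{1/3})$, it selects the true ones. If $q/n^{1/3}\to\infty$, then under regularity conditions it converges to the constants that leave the most room for fitting the noise. They maximize the time integral of a functional of the convex hull of the attainable velocities. They do not depend on the noise level, the error distribution, the spline degree or the solver. The functional satisfies a Brunn–Minkowski inequality, is strictly concave under translations, and vanishes exactly when the true velocity is an extreme point of the hull. For planar systems with a curved velocity set, the estimator is consistent if and only if $q=o(n^{1/3})$.

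## 1. Introduction

Besides the constants of scientific interest, an ODE model often contains a coefficient that changes over time in an unknown way, such as an infection rate, a temperature or a steering angle. We write such a model as

$$
X'(t)=F\{t,X(t),\beta,\eta(t)\},\quad t\in[0,1],\qquad X(0)=x_0. \tag{1.1}
$$

Here $X(t)\in\mathbb R^K$, $\beta\in\mathcal B\subset\mathbb R^d$ and $\eta(t)\in U\subset\mathbb R^m$, while $F$ and $x_0$ are known. The true parameters are $(\beta_0,\eta_0)$, and the true trajectory $X_0$ is observed with noise at $n$ times.

For models with constant parameters only, the asymptotic theory is well developed [Qi and Zhao (2010), Gugushvili and Klaassen (2012)]. Time-varying terms have been handled by local smoothing [Chen and Wu (2008)] and by penalized optimal control [Brunel and Clairon (2015)]. The work closest to this article is Xue, Miao and Wu (2010). They replace $\eta$ by a spline with $q=O(n^v)$ knots, integrate (1.1) numerically, and minimize the residual sum of squares globally. Their Theorem 4.1 asserts consistency for all $0<v<1/2$.

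A spline with many knots can switch quickly between several values. The system then moves with an average velocity that no single value of $\eta$ may produce. In control theory this is called relaxation [Warga (1972)]. As a result, a whole set of values of $\beta$ may reproduce $X_0$ arbitrarily well, and the population least squares criterion cannot separate them. *Which of these values does the estimator choose?*

Our answer has three parts.

1. If $q=o(n^{1/3})$, the estimator is consistent.
2. If $q/n^{1/3}\to\infty$, the noise breaks the tie, and it does so deterministically. Under regularity conditions the estimator converges to the maximizers of $G(\beta)=\int_0^1\Gamma(C_{t,\beta})\,dt$. Here $C_{t,\beta}$ is the convex hull of the velocities available at time $t$, relative to $X_0'(t)$. The number $\Gamma(C)$ measures how much white noise a path with velocity in $C$ can fit.
3. If the true velocity is an extreme point of the hull, then $\beta_0$ *minimizes* $G$ among the competing values. For curved planar systems, inconsistency begins already at $q\asymp n^{1/3}$.

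For instance, take $X'=(\beta+\cos\eta,\ \sin\eta)$ with $\beta_0=0$ and $\eta_0\equiv0$. The estimator converges to $0$ with few knots and to $1$ with many, however small the noise.

Several ingredients are classical. Large nuisance spaces can cause inconsistency [Neyman and Scott (1948)], and constrained maximum likelihood can have a wrong deterministic limit [Boyles, Marshall and Proschan (1985)]. Sieves in ill-posed problems are usually made to grow slowly or are penalized [Chen and Pouzo (2012)]. Since $q^3/n$ is the usual variance of a derivative estimate, part 1 is to be expected. Chatterjee (2014) describes least squares over a convex set by a Gaussian maximum with a quadratic penalty, and $\Gamma$ is a long-time average of such a maximum. Lifshits and Setterqvist (2015) study a related Brownian constant for taut strings. Spurious optima caused by solver error are discussed by Creswell et al. (2023) and Harzer, De Schutter and Diehl (2025), but the effect found here persists with an exact solver. To our knowledge, parts 2 and 3 are new.

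Section 2 distinguishes two notions of identifiability. Sections 3 and 4 treat few and many knots, respectively. Section 5 gives examples and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Identifiability of ODE models and of their relaxations

Define the relative velocity and its convex hull by

$$
f_{t,\beta}(u)=F\{t,X_0(t),\beta,u\}-X_0'(t),\qquad C_{t,\beta}=\operatorname{conv}f_{t,\beta}(U).
$$

**Definition 1.** The parameter $\beta_0$ is *identifiable* if it is the only $\beta\in\mathcal B$ with $0\in f_{t,\beta}(U)$ for all $t$.

In that case no other $\beta$ reproduces $X_0$ exactly, even with a merely measurable $\eta$.

**Definition 2.** The *relaxed identified set* and its *regular part* are

$$
\mathcal B^*=\{\beta\in\mathcal B:0\in C_{t,\beta}\text{ for all }t\},\qquad
\mathcal B^\circ=\{\beta\in\mathcal B:0\in\operatorname{int}C_{t,\beta}\text{ for all }t\}.
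$$

Suppose that $U$ is convex and $F$ is affine in $\eta$, as in the HIV equations of Xue, Miao and Wu (2010). Then $f_{t,\beta}(U)$ is convex, and identifiability gives $\mathcal B^*=\{\beta_0\}$. When $F$ is nonlinear in $\eta$, the set $\mathcal B^*$ can have interior points although $\beta_0$ is identifiable.

## 3. Sieves with few knots

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm on the interval in question, $\|\cdot\|_\infty$ for the supremum norm, and $\mathbb D$ for the closed unit ball of $\mathbb R^K$.

### 3.1. Measurement model and estimator

The data are $Y_i=X_0(t_i)+\varepsilon_i$, $i=1,\dots,n$. Let $B$ be the cardinal B-spline of fixed degree $l\ge1$, supported on $[0,l+1]$. The sieve is

$$
\mathcal A_q=\Big\{\eta(t)=\sum_{j=-l}^{q-1}\alpha_jB(qt-j):\ \alpha_j\in U\Big\},\qquad q=q_n\to\infty .
$$

Let $\tilde X_{\beta,\eta}$ be the interpolated numerical solution of (1.1). The estimator $(\hat\beta_n,\hat\eta_n)$ is any measurable minimizer over $\mathcal B\times\mathcal A_q$ of

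$$
\mathrm{RSS}(\beta,\eta)=\sum_{i=1}^n|Y_i-\tilde X_{\beta,\eta}(t_i)|^2 .
$$

The fitted trajectory is $\hat X_n=\tilde X_{\hat\beta_n,\hat\eta_n}$.

### 3.2. Asymptotic properties

We use the following assumptions.

- **A1.** The set $\mathcal B$ is compact, $U$ is compact and convex, and $F$ is bounded and Lipschitz on $[0,1]\times\mathbb R^K\times\mathcal B\times U$.
- **A2.** $\beta_0\in\mathcal B$, and $\eta_0:[0,1]\to U$ is continuously differentiable.
- **A3.** The errors are i.i.d. from a fixed law with mean zero and covariance $\sigma^2I_K$, where $\sigma>0$.
- **A4.** The design points are nonrandom and lie in $(0,1]$. Their empirical distribution function satisfies $\sup_{0\le t\le1}|Q_n(t)-t|=o(n^{-1/3})$.
- **A5.** The solver is an explicit Runge–Kutta method with nodes in $[0,1]$ and weights $b_j\ge0$ summing to one. Its grid is fixed in advance and has maximal step $h=o(n^{-1/3})$. Interpolation is linear or cubic Hermite. The exact solution is also allowed, with $h=0$.

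If all trajectories stay in a bounded set, a locally Lipschitz $F$ can be modified outside a neighborhood of that set to satisfy A1. Assumption A4 covers equally spaced times and almost every realization of an i.i.d. uniform design. Assumption A5 covers the Euler method and the classical four-stage method.

**Theorem 3.1.** *Assume A1–A5.*

(i) *For every sequence $q\to\infty$, $\operatorname{dist}(\hat\beta_n,\mathcal B^*)\to0$ in probability.*

(ii) *If $\beta_0$ is identifiable and $q=o(n^{1/3})$, then $\hat\beta_n\to\beta_0$ in probability.*

**Remark 1.** By (i), in an identifiable model that is affine in $\eta$ the estimator is consistent with any number of knots. In general, the proof of (ii) also gives consistency for every $q\to\infty$ if the sieve is restricted by $\|\eta'\|_\infty\le\Lambda_n$, where $\Lambda_n\to\infty$ and $\Lambda_n=o(n^{1/3})$. One replaces $q$ by $\min(q,\Lambda_n)$ in that proof.

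## 4. Sieves with many knots

### 4.1. The overfitting functional

For a Lipschitz path $z$ and a càdlàg path $w$ on an interval $I$, put

$$
J_I(z,w)=2\int_Iz\cdot dw-\int_I|z|^2\,ds .
$$

The first integral is defined by integration by parts, so $z$ may depend on all of $w$. Let $W$ be a standard Brownian motion in $\mathbb R^K$. For a nonempty compact convex set $C$, define

$$
\Gamma(C)=\lim_{T\to\infty}\frac1T\,E\max\{J_{[0,T]}(z,W):z'\in C\text{ a.e.}\}. \tag{4.1}
$$

The initial value $z(0)$ is free, and $T$ runs through the integers.

**Proposition 1.** *The limit (4.1) exists in $[-\infty,\infty)$. The functional $\Gamma$ is monotone under inclusion, invariant under orthogonal maps and upper semicontinuous in the Hausdorff metric. Moreover:*

(i) *For $\lambda>0$, $\Gamma(\lambda C)=\lambda^{2/3}\Gamma(C)$. Replacing $W$ by $aW$, with $a>0$, multiplies (4.1) by $a^{4/3}$.*

(ii) *If $0\in C_1\cap C_2$, then $\Gamma(C_1+C_2)^{3/2}\ge\Gamma(C_1)^{3/2}+\Gamma(C_2)^{3/2}$.*

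(iii) *The function $v\mapsto\Gamma(C-v)$ is strictly concave on $C$.*

(iv) *$\Gamma(C)=-\infty$ if $0\notin C$, $\Gamma(C)=0$ if $0$ is an extreme point of $C$, and $\Gamma(C)>0$ otherwise.*

When $q\asymp n^{1/3}$, the spline remains visible in the limit. For continuous $f:U\to\mathbb R^K$ and $0<\gamma<\infty$, define

$$
\Gamma_\gamma(f)=\lim_{T\to\infty}\frac1T\,E\max\Big\{J_{[0,T]}(z,\gamma W):z'(s)=f\Big(\sum_j\alpha_jB(s-j)\Big),\ \alpha_j\in U\Big\}. \tag{4.2}
$$

Set $\Gamma_\infty(f)=\Gamma(\operatorname{conv}f(U))$ and

$$
G_\gamma(\beta)=\int_0^1\Gamma_\gamma(f_{t,\beta})\,dt,\qquad G(\beta)=G_\infty(\beta)=\int_0^1\Gamma(C_{t,\beta})\,dt .
$$

By Lemma 2 in the Appendix, these limits exist and $G_\gamma$ is upper semicontinuous. Proposition 1 gives $G_\gamma\le\gamma^{4/3}G$ for finite $\gamma$. It also shows that $G=-\infty$ outside $\mathcal B^*$, that $G\ge0$ on $\mathcal B^*$, and that $G>0$ on $\mathcal B^\circ$.

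### 4.2. Asymptotic properties

Two further conditions will be used.

- **B1.** The set $\mathcal B^\circ$ is nonempty.
- **B2.** $\sup_{\mathcal B^\circ}G=\max_{\mathcal B}G$.

**Theorem 4.1.** *Assume A1–A5 and B1, and let $\sigma^2q^3/n\to\gamma^2\in(0,\infty]$.*

(i) *The distance from $\hat\beta_n$ to the compact set*

$$
\mathcal M_\gamma=\Big\{\beta\in\mathcal B:G_\gamma(\beta)\ge\sup_{\mathcal B^\circ}G_\gamma\Big\}
$$

*tends to zero in probability.*

(ii) *If $\gamma=\infty$ and B2 holds, then $\mathcal M_\infty=\arg\max G$. With $G^*=\max G$, we have in probability*

$$
n^{-1/3}\Big\{\sum_{i=1}^n|\varepsilon_i|^2-\mathrm{RSS}(\hat\beta_n,\hat\eta_n)\Big\}\to\sigma^{4/3}G^*,\qquad
n^{2/3}\|\hat X_n-X_0\|^2\to\tfrac13\sigma^{4/3}G^* .
$$

The function $G$ does not involve $\sigma$, the error law, the spline degree or the solver. The next theorem verifies B2 and gives a condition for a unique limit.

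**Theorem 4.2.** *Assume A1–A5 and B1.*

(i) *Let $\mathcal B$ be convex and $F(t,x,\beta,u)=F_0(t,x,u)+A(t,x)\beta$. Suppose that $A(t,X_0(t))\xi=0$ for all $t$ only if $\xi=0$. Then B2 holds and $G$ has a unique maximizer $\beta^\dagger$. Hence $\hat\beta_n\to\beta^\dagger$ in probability whenever $q/n^{1/3}\to\infty$.*

(ii) *For general $F$, B2 holds if $\mathcal B^\circ$ is dense in $\mathcal B^*$ and, for each $\beta\in\mathcal B^*$ and almost every $t$, the origin is an interior point or an extreme point of $C_{t,\beta}$.*

**Theorem 4.3.** *Assume A1–A5, and suppose that $0$ is an extreme point of $C_{t,\beta_0}$ for almost every $t$.*

(i) *If B1 holds and $q/n^{1/3}\to\infty$, then $P(|\hat\beta_n-\beta_0|>\delta)\to1$ for some $\delta>0$.*

(ii) *Let $K=2$ and $m=1$, and let $F$ be twice continuously differentiable. Suppose that $\beta_0$ is identifiable and interior to $\mathcal B$, and that $\eta_0$ takes values in the interior of $U$. Suppose also that, for some $\xi\in\mathbb R^d$,*

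$$
\det(F_u,F_{uu})\ne0\quad\text{and}\quad\det(F_u,F_\beta\xi)\neq0 \tag{4.3}
$$

*at $(t,X_0(t),\beta_0,\eta_0(t))$ for all $t$. Then $\hat\beta_n$ is consistent if and only if $q=o(n^{1/3})$.*

**Remark 2.** In this setting, therefore, the conclusion of Theorem 4.1 of Xue, Miao and Wu (2010) fails for $q\asymp n^v$ with $1/3\le v<1/2$. This range includes $v=1/3$, their choice for a Lipschitz coefficient. Their argument passes from closeness of trajectories to closeness of parameters by treating $X(t)$ as a function of the current value $\eta(t)$. In fact $X(t)$ depends on $\eta$ through an integral, which hides rapid oscillations.

## 5. Examples

### 5.1. A boat in an unknown current

A boat has unit speed through the water and an unknown heading $\eta(t)$. The current has unknown strength $\beta$, so that

$$
X_1'=\beta+\cos\eta,\qquad X_2'=\sin\eta .
$$

Take $U=[-\pi,\pi]$, $\mathcal B=[-3/2,3/2]$, $\beta_0=0$ and $\eta_0\equiv0$. The true coefficient belongs to every sieve, and the solver is exact at the true parameters.

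The set $f_{t,\beta}(U)$ is the unit circle centered at $(\beta-1,0)$. It contains the origin only for $\beta\in\{0,2\}$, so $\beta_0$ is identifiable. However, $\mathcal B^*=[0,3/2]$ and $\mathcal B^\circ=(0,3/2]$. By Proposition 1, the function $\Gamma\{\mathbb D+(\beta-1,0)\}$ is strictly concave on $[0,2]$ and symmetric about $1$. Therefore, in probability,

$$
\hat\beta_n\to0\ \text{ if }q/n^{1/3}\to0,\qquad\qquad \hat\beta_n\to1\ \text{ if }q/n^{1/3}\to\infty .
$$

With many knots the fit attributes all the motion to the current, which leaves the heading free to follow the noise.

### 5.2. Consecutive reactions at an unknown temperature

Consider two consecutive first-order reactions with Arrhenius rates. Let $\eta(t)$ be the first rate, and let $a>0$ be the known ratio of the second activation energy to the first. Then

$$
X_1'=-\eta X_1,\qquad X_2'=\eta X_1-\beta\eta^aX_2 .
$$

Let both initial concentrations be positive. Let $U$ and $\mathcal B$ be compact intervals in $(0,\infty)$ with the true values in their interiors. The first equation determines $\eta$, and the second then determines $\beta$, so $\beta_0$ is identifiable.

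If $a=1$, the estimator is consistent for every $q\to\infty$, by Remark 1. If $a\ne1$, the velocity curve is an invertible affine image of the graph of $u^a$. All its points are extreme, and (4.3) holds. The estimator is then consistent exactly when $q=o(n^{1/3})$.

## 6. Discussion

Beyond $n^{1/3}$ knots, what governs the sieve estimator is identifiability of the convexified equation. When that fails, the estimator ranks the competing constants by their ability to fit noise. The fitted curve gives little warning, since it still converges to $X_0$ at rate $n^{-1/3}$. Remark 1 provides a remedy.

Some cases remain open. We have no closed form for $\Gamma$. For $q\asymp n^{1/3}$, we confine the estimator to $\mathcal M_\gamma$ but do not prove that it has a single limit. If $\mathcal B^*\neq\{\beta_0\}$ and $\mathcal B^\circ$ is empty, only Theorem 3.1 applies. We have also not treated partially observed states, growing coefficient bounds or the rate of $\hat\beta_n$ below the threshold.

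## Appendix: Proofs

Constants $c$ may change from line to line. They do not depend on $n$, $\beta$, $\eta$ or the block length $T$, whereas $c_T$ may depend on $T$. The constant $L$ bounds all relative velocities under consideration.

We treat two cases together.

- In the *spline case* $\gamma<\infty$, a path is admissible for $f$ if it is as in (4.2), and $\bar\gamma=\gamma$.
- In the *convex case* $\gamma=\infty$, a path is admissible if $z'\in\operatorname{conv}f(U)$, and $\bar\gamma=1$.

Let $V_T(f,w)$ be the maximum of $J_{[0,T]}(z,w)$ over admissible paths, and let $v_T(f)=T^{-1}EV_T(f,\bar\gamma W)$. In the convex case the same notation applies to any compact convex set.

**Lemma 1.** *Cut $I$ into intervals of length $\tau$, and let $S_\tau(I)$ be the sum of the squared oscillations of $w$ on these intervals. Then*

$$
\Big|\int_Iz\cdot dw\Big|\le S_\tau(I)^{1/2}\big(\tau^{-1/2}\|z\|+\tau^{1/2}\|z'\|\big). \tag{A.1}
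$$

*Proof.* On one interval, let $\bar z$ be the mean of $z$, let $\Delta w$ be the increment of $w$, and let $w^0$ be $w$ minus its linear interpolant. The integral equals $\bar z\cdot\Delta w-\int w^0\cdot z'$. Both $|\Delta w|$ and $|w^0|$ are at most the oscillation. Apply the Cauchy–Schwarz inequality on each interval and then to the sum. ∎

For Brownian motion, Doob's inequality gives $ES_\tau(I)\le c|I|$ for every $\tau$. If $I$ has integer endpoints, put $H(I)=3S_1(I)+L^2|I|$. For $|z'|\le L$, (A.1) gives

$$
-H(I)-\tfrac32\|z\|^2\le J_I(z,w)\le H(I)-\tfrac12\|z\|^2. \tag{A.2}
$$

If $|I|=T$, and $z^\circ$ has the same initial value as $z$ and satisfies $|z'-(z^\circ)'|\le\delta\le1$, then (A.1) also gives

$$
|J_I(z,w)-J_I(z^\circ,w)|\le c_T\,\delta\,\{1+H(I)+\|z\|^2\}. \tag{A.3}
$$

**Lemma 2.** *The functions $v_T$ are continuous and bounded above by a common constant. They satisfy $v_{2T}\le v_T$ and $v_T\to\inf_Tv_T$. Uniformly in $f$, the map $V_T(f,\cdot)$ is Lipschitz on bounded sets in the supremum norm, and $|V_T(f,w)|\le c_T(1+\|w\|_\infty^2)$. The functions $\Gamma$ and $G_\gamma$ are upper semicontinuous.*

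*Proof.* Write $H=H([0,T])$. By (A.2) and comparison with an admissible path started at zero, it suffices to consider paths with $\|z\|^2\le c_T(1+H)$. These form a compact set in the supremum norm, so the maximum is attained. The bounds on $V_T$ and its Lipschitz property follow from (A.1) and (A.2).

Continuity of $v_T$ follows from (A.3). In the spline case keep the same spline when $f$ changes, and in the convex case project $z'$ onto the new set.

Restrictions of admissible paths to integer intervals are admissible, so $Tv_T$ is subadditive. This gives $v_{2T}\le v_T$ and, by Fekete's lemma, the convergence. By monotone convergence, $G_\gamma(\beta)=\inf_j\int v_{2^j}(f_{t,\beta})\,dt$. Thus $\Gamma$ and $G_\gamma$ are infima of continuous functions. ∎

**Proof of Proposition 1.** Existence and semicontinuity are in Lemma 2. Monotonicity and orthogonal invariance are immediate. Write $J(z)=J_{[0,T]}(z,W)$. This functional is strongly concave, so its maximizer is unique and measurable. If $0\in C$, comparison with the zero path shows that $\Gamma(C)\ge0$ and, by (A.2), that the maximizer satisfies $E\|z\|^2\le cT$.

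(i) For the set $\lambda C$ and the noise $aW$, substitute $z(s)=\lambda\theta\zeta(s/\theta)$ with $\theta=(a/\lambda)^{2/3}$. By Brownian scaling, the criterion becomes $a^2$ times the criterion for $C$ on $[0,T/\theta]$. Rounding this length changes the expected maximum by $o(T)$ when $0\in C$, because subadditivity holds for real lengths. Finally, $a^2/\theta=a^{4/3}\lambda^{2/3}$. When $0\notin C$, both sides are $-\infty$, by the first argument in (iv).

(ii) Concavity of $J$ gives

$$
\Gamma\{(1-\theta)C_1+\theta C_2\}\ge(1-\theta)\Gamma(C_1)+\theta\Gamma(C_2). \tag{A.4}
$$

If both numbers $g_i=\Gamma(C_i)^{3/2}$ are positive, apply (A.4) to the sets $C_i/g_i$ with $\theta=g_2/(g_1+g_2)$ and use (i). If one is zero, use monotonicity.

(iii) Concavity follows from (A.4). If it is not strict, then after a translation there is $v\ne0$ with $\pm v\in C$ and $2\Gamma(C)=\Gamma(C+v)+\Gamma(C-v)$. Let $z_\pm$ be the maximizers for $C\pm v$ on $[0,T]$. Put $\bar z=(z_++z_-)/2$ and $e=(z_+-z_-)/2$. Then $\bar z'\in C$ and $J(\bar z)=\{J(z_+)+J(z_-)\}/2+\|e\|^2$. Hence

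$$
E\|e\|^2=o(T),\qquad EJ(\bar z)=T\Gamma(C)+o(T),\qquad E\|\bar z\|^2=O(T). \tag{A.5}
$$

We show that $\bar z$ can be improved at a fixed rate per unit time. Fix a smooth $\psi\not\equiv0$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi'|,|\psi''|\le1$. Let $\psi_k=\psi(\cdot-k)$ and $p_k=\psi_kv-\psi_k'e$. For $|\theta|\le1$,

$$
(\bar z+\theta p_k)'=\{\bar z'+\theta\psi_k'(v-e')\}-\theta\psi_k''e .
$$

The term in braces is a convex combination of $z_-'+v$ and $z_+'-v$, so it lies in $C$.

Fix $\kappa\in(0,1)$, and call $k$ good if $|e|\le\kappa$ on $[k,k+1]$. Since $e$ is Lipschitz, each bad interval contributes at least $c\kappa^3$ to $\|e\|^2$. The expected number of bad indices is therefore $o(T)$. Write

$$
\chi_k:=\int p_k\cdot(dW-\bar z\,ds)=\int\psi_kv\cdot dW-\int\psi_kv\cdot\bar z\,ds-r_k,
$$

where $r_k=\int\psi_k'e\cdot(dW-\bar z\,ds)$. The first term on the right is a nondegenerate Gaussian variable. The second is bounded by a constant $c_0$, because $\int\psi=0$ and $\bar z$ is Lipschitz. Lemma 1 on each unit interval, the Cauchy–Schwarz inequality and (A.5) give $\sum_kE|r_k|\le c\tau^{1/2}T+o(T)$ whenever $1/\tau$ is an integer. Thus $\sum_kE|r_k|=o(T)$.

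The Gaussian terms with bad indices contribute $o(T)$ in expectation, again by Cauchy–Schwarz. Hence

$$
E\sum_{k\text{ good}}|\chi_k|\ge c_1T-o(T),\qquad c_1=E\Big(\Big|\int\psi v\cdot dW\Big|-c_0\Big)_+>0 .
$$

For good $k$ we also have $\|p_k\|^2\le c_2$. Neither $c_1$ nor $c_2$ depends on $\kappa$. The path $\bar z+\theta\sum_{k\text{ good}}\operatorname{sign}(\chi_k)p_k$ has its velocity in $C+\kappa\mathbb D$. Expanding $J$ gives

$$
\Gamma(C+\kappa\mathbb D)\ge\Gamma(C)+2\theta c_1-\theta^2c_2 .
$$

Fix a small $\theta>0$ and let $\kappa\downarrow0$. This contradicts upper semicontinuity.

(iv) If $0\notin C$, some linear functional of $z$ increases at a rate bounded away from zero. Then $\|z\|^2\ge cT^3$, and (A.2) gives $\Gamma(C)=-\infty$. If $0\in C$ is not extreme, choose $v\neq0$ with $\pm v\in C$. By (iii), $2\Gamma(C)>\Gamma(C+v)+\Gamma(C-v)\ge0$.

Now let $0$ be extreme. The only probability measure on $C$ with mean zero is then the point mass at zero. By weak compactness, for each $\kappa>0$ there is $c_\kappa$ such that every probability measure $\pi$ on $C$ satisfies

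$$
\int|v|^2d\pi\le\kappa+c_\kappa\Big|\int v\,d\pi\Big|^2 .
$$

Apply this to the occupation measure of $z'$, where $z$ is the maximizer. Its mean is $\{z(T)-z(0)\}/T$, and $\|z\|_\infty\le\|z\|+L$. Hence $E\|z'\|^2=o(T)$. By (A.1),

$$
J(z)\le S_\tau/\tau+2(\tau S_\tau)^{1/2}\|z'\| .
$$

Letting $T\to\infty$ through multiples of an integer $\tau$ gives $\Gamma(C)\le c/\tau$. Since $\tau$ is arbitrary, $\Gamma(C)=0$. ∎

We next rescale the statistical problem. Let $\bar X=\bar X_{\beta,\eta}$ be the polygon through the Runge–Kutta grid values, or the exact solution if $h=0$. By A1 and A5, $\bar X$ and $\tilde X$ are uniformly Lipschitz, $\|\tilde X-\bar X\|_\infty=O(h)$, and

$$
\bar X'(t)=\sum_jb_jF\{t,\bar X(t),\beta,\eta(t^{(j)})\}+O(h). \tag{A.6}
$$

Here $t^{(j)}$ are the stage times of the step containing $t$, so $|t^{(j)}-t|\le h$.

Put $\nu=q$ in the spline case, and $\nu=\lfloor(n/\sigma^2)^{1/3}\rfloor$ otherwise, including in the proof of Theorem 3.1. Then $\sigma^2\nu^3/n\to\bar\gamma^2$. For $s\in[0,\nu]$, define

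$$
z(s)=\nu(\bar X-X_0)(s/\nu),\qquad W_n(s)=\frac{\nu^2}n\sum_{\nu t_i\le s}\varepsilon_i ,
$$

and let

$$
D_n(\beta,\eta)=\frac{\nu^2}{n}\Big\{\sum_i|\varepsilon_i|^2-\mathrm{RSS}(\beta,\eta)\Big\}.
$$

The estimator maximizes $D_n$. We write $\hat z$ for its rescaled path.

**Lemma 3.** *Uniformly in $(\beta,\eta)$,*

$$
D_n(\beta,\eta)=\nu^{-1}J_{[0,\nu]}(z,W_n)+o_p(1)\big(1+\nu^{-1}\|z\|^2\big). \tag{A.7}
$$

*Moreover,*

$$
\|\bar X_{\hat\beta_n,\hat\eta_n}-X_0\|\le o(1/q)+O_p(n^{-1/3}). \tag{A.8}
$$

*Proof.* Define $\tilde z$ like $z$, with $\tilde X$ in place of $\bar X$, and put $\mu_n(s)=\nu Q_n(s/\nu)$. Then

$$
\nu D_n=2\int\tilde z\cdot dW_n-\int|\tilde z|^2d\mu_n .
$$

By A4, $\mu_n(s)-s=o(1)$ uniformly, and this difference vanishes at both endpoints. Integration by parts replaces $d\mu_n$ by $ds$ at a cost of $o(1)(\nu+\|\tilde z\|^2)$.

Doob's inequality for $W_n$ gives $ES_\tau([0,\nu])\le c\nu$ for every $\tau$. Also $\|\tilde z-z\|_\infty=O(\nu h)=o(1)$. Lemma 1, with $\tau\to0$ slowly enough, gives $\int(\tilde z-z)\cdot dW_n=o_p(\nu)$ uniformly. This proves (A.7).

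Let $\eta_q\in\mathcal A_q$ have as coefficients the values of $\eta_0$ at the midpoints of the B-spline supports, truncated to $[0,1]$. Its Lipschitz constant is at most that of $\eta_0$. Away from the endpoints this construction reproduces linear functions [de Boor (1978)]. Hence $\eta_q-\eta_0=o(1/q)$, except on two end intervals of length $O(1/q)$, where it is $O(1/q)$. By (A.6) and Gronwall's inequality,

$$
\|\bar X_{\beta_0,\eta_q}-X_0\|_\infty=o(1/q)+O(h).
$$

Let $z_q$ be the rescaled path of $(\beta_0,\eta_q)$. Since the estimator maximizes $D_n$, (A.7) and (A.2) give $\|\hat z\|^2\le8\|z_q\|^2+O_p(\nu)$ with probability tending to one. As $\|z\|^2=\nu^3\|\bar X-X_0\|^2$, (A.8) follows. ∎

**Proof of Theorem 3.1.** Let $y=\bar X_{\hat\beta_n,\hat\eta_n}-X_0$. By (A.8) and the uniform Lipschitz bound, $\|y\|_\infty\to0$ in probability.

(i) Suppose that $\beta_n\to\beta$ and $\bar X_{\beta_n,\eta_n}\to X_0$ uniformly. Integrate (A.6) between $t$ and $t'$ and pass to the limit. The corresponding difference quotient of $X_0$ lies within $c|t'-t|$ of $\operatorname{conv}F(t,X_0(t),\beta,U)$. Letting $t'\to t$ shows that $\beta\in\mathcal B^*$. Compactness of $\mathcal B$ gives (i).

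(ii) Every spline in $\mathcal A_q$ has Lipschitz constant at most $q\operatorname{diam}U$. Therefore

$$
\phi(t)=F\{t,X_0(t)+y(t),\hat\beta_n,\hat\eta_n(t)\}-X_0'(t)
$$

is $cq$-Lipschitz, and $y'=\phi+O(qh)$ by (A.6).

Fix $\kappa\in(0,1)$ and cut $[0,1]$ into equal intervals of length $\tau\in[\kappa/(2q),\kappa/q]$. On an interval with left endpoint $t_*$, the function $y$ is within $c\tau(\kappa+qh)$ of an affine function with slope $\phi(t_*)$. The $L_2$ norm of that affine function on the interval is at least $\tau^{3/2}|\phi(t_*)|/\sqrt{12}$. Summing squares gives

$$
\|\phi\|\le c\,(q\|y\|/\kappa+\kappa+qh).
$$

If $q=o(n^{1/3})$, then $qh\to0$, and $q\|y\|=o_p(1)$ by (A.8). Hence $\|\phi\|=o_p(1)$, and

$$
\int_0^1\operatorname{dist}\{0,f_{t,\hat\beta_n}(U)\}^2dt=o_p(1).
$$

As a function of the parameter, this integral is continuous on $\mathcal B$ and vanishes only at $\beta_0$. ∎

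The next two lemmas allow optimal paths on consecutive blocks to be joined. In both we assume $|f|\le L$ and $r\mathbb D\subset\operatorname{conv}f(U)$, where $r>0$. Constants may depend on $r$, but not otherwise on $f$. Fix a point $u_*\in U$.

**Lemma 4.** *Let $R\ge1$ and $|a|,|a'|\le R$. For every integer $S\ge cR$, there is an admissible path on $[0,S]$ from $a$ to $a'$ with $\|z\|^2\le c(S+R^3)$. In the spline case, the coefficients of the B-splines not supported in $[0,S]$ may be prescribed arbitrarily in $U$.*

*Proof.* We first produce any displacement $\Delta$ in any integer time $S\ge c_3(1+|\Delta|)$, for a suitable integer $c_3\ge l+1$. In the convex case a straight line suffices.

In the spline case, inscribe a regular simplex in $r\mathbb D$. It contains $(r/K)\mathbb D$. By Carathéodory's theorem, each vertex is a convex combination of $K+1$ values of $f$. We obtain $(K+1)^2$ points $u_j$ and continuous probability weights $\pi_j(v)$ with $\sum_j\pi_j(v)f(u_j)=v$ for $|v|\le r/K$.

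Let $\bar u_v$ take the values $u_j$ on consecutive intervals of lengths $S\pi_j(v)$. Give each $B(\cdot-i)$ supported in $[0,S]$ the coefficient $\int_i^{i+1}\bar u_v\in U$. The resulting spline $u_v$ equals $\bar u_v$, except within distance $l+1$ of a jump or an endpoint. Therefore

$$
\mathcal E(v)=\int_0^Sf(u_v)\,ds-Sv
$$

is continuous and bounded independently of $S$. For $c_3$ large, the map $v\mapsto\{\Delta-\mathcal E(v)\}/S$ sends $(r/K)\mathbb D$ into itself. A fixed point, which exists by Brouwer's theorem, gives the displacement $\Delta$.

To prove the lemma, move from $a$ to $0$ on an initial segment of length at most $cR$, and from $0$ to $a'$ on a final segment of length at most $cR$. Fill the remaining time with loops from $0$ to $0$ whose lengths lie in $[c_3,2c_3]$. B-splines that straddle an inner junction receive the coefficient $u_*$ beforehand. We have $|z|\le cR$ on the two end segments and $|z|\le c$ elsewhere. ∎

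Call an admissible path on $[0,T]$ *pinned at $a$* if $z(0)=a$ and $z(T)=0$. In the spline case we also require all B-splines not supported in $[0,T]$ to have coefficient $u_*$. For large $T$, define

$$
V_T^0(f,w)=\inf_{|a|\le1}\ \max\{J_{[0,T]}(z,w):z\text{ is pinned at }a\}.
$$

Pinned paths are bounded by $LT$. Thus $V_T^0(f,\cdot)$ is Lipschitz and has at most linear growth, uniformly in $f$.

**Lemma 5.** *As $T\to\infty$, $\ T^{-1}EV_T^0(f,\bar\gamma W)\ge v_T(f)-o(1)$, uniformly in $f$.*

*Proof.* Write $H=H([0,T])$. Lemma 4 and (A.2) give

$$
-H-cT\le V_T^0\le V_T\le H .
$$

The variable $H$ is a sum of $T$ i.i.d. integrable terms. For a suitable constant $M$, the event $\{H>MT\}$ therefore contributes $o(T)$ to $E(V_T-V_T^0)$.

On the complementary event, a maximizer $z$ for $V_T$ satisfies $\|z\|^2\le cT$. Fix a small $\kappa>0$ and put $p=\lceil\kappa T\rceil$. There are integers $s_1\in[p,2p]$ and $s_2\in[T-2p,T-p]$ at which $|z|\le c\kappa^{-1/2}$.

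Keep $z$ on $[s_1,s_2]$, together with the spline coefficients that affect this interval. For large $T$, Lemma 4 replaces the two outer pieces so that the path becomes pinned at any given $a$ with $|a|\le1$. Applying (A.2) to the old and the new outer pieces gives

$$
V_T-V_T^0\le2H([0,2p])+2H([T-2p,T])+c(p+\kappa^{-3/2}).
$$

The expectation of the right side is at most $c\kappa T+c\kappa^{-3/2}$. Let $T\to\infty$ and then $\kappa\to0$. ∎

**Proof of Theorem 4.1.** Fix $\beta$ and an integer $T$. Cut $[0,\nu]$ into blocks $I_k=[kT,(k+1)T]$ and a remainder of length less than $T$. Put $f_k=f_{kT/\nu,\beta}$ and $W_{n,k}(s)=W_n(kT+s)-W_n(kT)$ for $0\le s\le T$.

*Step 1: a law of large numbers.* The processes $W_{n,k}$ are independent. By A3, A4 and Donsker's theorem, $W_{n,k}\Rightarrow\bar\gamma W$ along every sequence $k=k_n$. The variables $\|W_{n,k}\|_\infty^2$ are uniformly integrable. To see this, split each error into a bounded centered part and a centered part of small variance, and apply Doob's inequality in $L_4$ and $L_2$, respectively.

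By Lemma 2 and the Skorokhod representation, the variables $V_T(f_k,W_{n,k})$ are uniformly integrable, and their means are $Tv_T(f_k)+o(1)$ uniformly in $k$. The weak law for independent, uniformly integrable arrays and the continuity of $v_T$ give

$$
\nu^{-1}\sum_kV_T(f_k,W_{n,k})\to\int_0^1v_T(f_{t,\beta})\,dt\quad\text{in probability}. \tag{A.9}
$$

If $\beta\in\mathcal B^\circ$, then all the sets $C_{t,\beta}$ contain a common ball $r\mathbb D$, by continuity. The same argument then applies to $V_T^0$. By Lemma 5 and $v_T\ge\Gamma_\gamma$, for each $\kappa>0$ and all sufficiently large fixed $T$,

$$
\nu^{-1}\sum_kV_T^0(f_k,W_{n,k})\ge G_\gamma(\beta)-\kappa-o_p(1). \tag{A.10}
$$

Here $G_\gamma(\beta)$ is finite, by Lemma 4 and (A.2).

*Step 2: upper bound.* Let $\mathcal B'\subset\mathcal B$ be closed and let $g>\max_{\mathcal B'}G_\gamma$. We claim that

$$
P\{\hat\beta_n\in\mathcal B',\ \nu^{-1}J_{[0,\nu]}(\hat z,W_n)\ge g\}\to0. \tag{A.11}
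$$

By (A.8), $\|\hat z\|^2=O_p(\nu)$. Also $H([0,\nu])=O_p(\nu)$ for the path $W_n$. It is therefore enough to work on the event that both are at most $M\nu$, for an arbitrary fixed $M$. On this event the fitted polygon is within a deterministic $o(1)$ of $X_0$.

Given $\beta\in\mathcal B'$, choose $T$ with $\int v_T(f_{t,\beta})\,dt<g$. If $|\hat\beta_n-\beta|\le\rho$, then for $s\in I_k$ and $t=s/\nu$, (A.6) gives

$$
\Big|\hat z'(s)-\sum_jb_jf_k\{\hat\eta_n(t^{(j)})\}\Big|\le c\rho+o(1).
$$

The sum lies in $\operatorname{conv}f_k(U)$. In the spline case it equals $f_k\{\hat\eta_n(s/q)\}+O(qh)$, and $qh\to0$. In both cases $\hat z'$ is within $c\rho+o(1)$ of the derivative of an admissible path on $I_k$. Using (A.3) on the blocks and (A.2) on the remainder, we obtain

$$
\nu^{-1}J_{[0,\nu]}(\hat z,W_n)\le\nu^{-1}\sum_kV_T(f_k,W_{n,k})+c_T(1+M)\rho+o_p(1).
$$

For small $\rho$, (A.9) makes the right side less than $g$ with probability tending to one. A finite cover of $\mathcal B'$ proves (A.11).

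*Step 3: lower bound.* Fix $\beta\in\mathcal B^\circ$, $\kappa>0$ and $T$ as in (A.10). We construct a data-dependent $\eta\in\mathcal A_q$ block by block.

Let $a_k$ be the value of its rescaled path $z$ at the last solver grid point not later than time $kT/\nu$. Then $a_0=0$. Suppose that $|a_k|\le1$. Choose a path $z_k$ on $I_k$ that is admissible for $f_k$, is pinned at $a_k$, and satisfies $J_{I_k}(z_k,W_n)\ge V_T^0(f_k,W_{n,k})$.

In the spline case, use the coefficients of $z_k$. Choices on different blocks are compatible, because every B-spline that straddles a junction has coefficient $u_*$.

In the convex case, cut $I_k$ into equal pieces of length $\theta_n$, where $\theta_n\to0$ and $\nu(h+1/q)/\theta_n\to0$. On each piece, the mean of $z_k'$ is a convex combination of $K+1$ values of $f_k$. Let the right-continuous step function $\bar u$ take the corresponding points of $U$ for the corresponding fractions of the piece. Give each B-spline whose rescaled support starts in $[kT,(k+1)T)$ the value of $\bar u$ at that starting point. Then $\eta(t^{(j)})=\bar u(\nu t)$ at all stages, unless $\nu t$ is within $\nu\{h+(l+1)/q\}$ of a jump or a block endpoint. This exceptional set has length $o(1)$ in each block. Coefficients not assigned by any block are set to $u_*$.

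In either case, these choices do not change $\eta$ on $[0,kT/\nu]$, so they do not change $a_k$. Whatever is chosen later, $|z|\le c_T$ on $I_k$, so $\bar X-X_0=O(1/\nu)$ there. Integrating (A.6) gives

$$
\sup_{I_k}|z-z_k|=o(1),
$$

with a deterministic bound that is uniform in $k$. Since $z_k$ ends at zero, $|a_{k+1}|\le1$ for large $n$, and the induction continues.

Apply Lemma 1 to $z-z_k$ on each block, with $\tau\to0$ slowly, and sum by Cauchy–Schwarz. The remainder interval contributes $O_p(1)$. Hence

$$
J_{[0,\nu]}(z,W_n)=\sum_kJ_{I_k}(z_k,W_n)+o_p(\nu).
$$

Since $\|z\|^2=O(\nu)$, (A.7) and (A.10) give $D_n(\beta,\eta)\ge G_\gamma(\beta)-\kappa-o_p(1)$. The estimator maximizes $D_n$, and $\beta$ and $\kappa$ were arbitrary. Therefore

$$
\nu^{-1}J_{[0,\nu]}(\hat z,W_n)=D_n(\hat\beta_n,\hat\eta_n)+o_p(1)\ge\sup_{\mathcal B^\circ}G_\gamma-o_p(1). \tag{A.12}
$$

*Step 4: conclusion.* Let $\mathcal B'=\{\beta\in\mathcal B:\operatorname{dist}(\beta,\mathcal M_\gamma)\ge\delta\}$, where $\delta>0$. By upper semicontinuity, $\max_{\mathcal B'}G_\gamma<\sup_{\mathcal B^\circ}G_\gamma$. Now (A.11) and (A.12) prove (i).

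Under the conditions of (ii), taking $\mathcal B'=\mathcal B$ gives $D_n(\hat\beta_n,\hat\eta_n)\to G^*$. Since $n/\nu^2\sim\sigma^{4/3}n^{1/3}$, this is the first limit.

For the second limit, fix $a>0$ and repeat Steps 1 and 2 for the same path $\hat z$, with $W_n/a$ in place of $W_n$. By Proposition 1(i),

$$
\nu^{-1}\big\{J_{[0,\nu]}(\hat z,W_n)+(1-a)\|\hat z\|^2\big\}=a\nu^{-1}J_{[0,\nu]}(\hat z,W_n/a)\le a^{-1/3}G^*+o_p(1).
$$

Thus $(1-a)\nu^{-1}\|\hat z\|^2\le(a^{-1/3}-1)G^*+o_p(1)$. Letting $a\to1$ from both sides gives $\nu^{-1}\|\hat z\|^2\to G^*/3$. Finally, $\nu^{-1}\|\hat z\|^2=\nu^2\|\hat X_n-X_0\|^2+o_p(1)$. ∎

**Proof of Theorem 4.2.** (i) Here $C_{t,\beta}=C_{t,\beta_0}+A(t,X_0(t))(\beta-\beta_0)$, so $\mathcal B^*$ is convex. Two distinct parameters give distinct translations on a set of times of positive measure. By Proposition 1(iii), $G$ is strictly concave on $\mathcal B^*$. It is upper semicontinuous, so it has a unique maximizer $\beta^\dagger$.

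If $\beta_1\in\mathcal B^\circ$ and $0<\theta\le1$, then $(1-\theta)\beta^\dagger+\theta\beta_1\in\mathcal B^\circ$. By concavity, the value of $G$ at this point is at least $(1-\theta)G(\beta^\dagger)$. This proves B2, and Theorem 4.1 gives the convergence.

(ii) Let $\beta\in\mathcal B^*$, and take $\beta_j\in\mathcal B^\circ$ with $\beta_j\to\beta$. If $0$ is interior to $C_{t,\beta}$, then for each $\kappa\in(0,1)$ we have $C_{t,\beta_j}\supset(1-\kappa)C_{t,\beta}$ eventually. If $0$ is extreme, then $\Gamma(C_{t,\beta})=0$. In both cases Proposition 1 gives $\liminf_j\Gamma(C_{t,\beta_j})\ge\Gamma(C_{t,\beta})$. The integrands are nonnegative, so Fatou's lemma gives $\liminf_jG(\beta_j)\ge G(\beta)$. ∎

**Proof of Theorem 4.3.** By Proposition 1, $G_\gamma(\beta_0)\le0$ for every $\gamma\in(0,\infty]$. If $G_\gamma$ is positive somewhere on $\mathcal B^\circ$, then the compact set $\mathcal M_\gamma$ excludes $\beta_0$, and Theorem 4.1 keeps $\hat\beta_n$ away from $\beta_0$. Since $G>0$ on $\mathcal B^\circ$, this proves (i).

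In (ii), sufficiency is Theorem 3.1. If $q\ne o(n^{1/3})$, pass to a subsequence on which $\sigma^2q^3/n\to\gamma^2\in(0,\infty]$. It remains to find $\beta\in\mathcal B^\circ$ with $G_\gamma(\beta)>0$.

The determinants in (4.3) have constant signs. After replacing $\xi$ by $-\xi$ if necessary, $-F_\beta\xi$ has a positive second coordinate in the basis $(F_u,F_{uu})$ for all $t$. Put $\beta_\delta=\beta_0+\delta^2\xi$, $T_0=l+2$ and $\psi=B-B(\cdot-1)$. For $\omega=\pm1$, $a>0$ and $e\in\mathbb R$, consider the spline

$$
u(s)=\eta_0(t)+\omega\delta\sqrt a\,\psi(s)+\delta^2eB(s),\qquad 0\le s\le T_0 .
$$

For bounded $(a,e)$ and small $\delta$, its coefficients lie in $U$. Since $\int\psi=0$ and $\int B=1$, Taylor's formula gives

$$
\delta^{-2}\int_0^{T_0}f_{t,\beta_\delta}\{u(s)\}\,ds=eF_u+\tfrac12a\|\psi\|^2F_{uu}+T_0F_\beta\xi+o(1) \tag{A.13}
$$

as $\delta\to0$, uniformly in $t$, $\omega$ and bounded $(a,e)$.

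The leading term is an affine function of $(a,e)$ whose linear part has a uniformly bounded inverse. It vanishes at a point $(a_t,e_t)$ with $\inf_ta_t>0$. Apply Brouwer's theorem on a small disc about $(a_t,e_t)$. For small $\delta$, the left side of (A.13) then takes every value in a fixed neighborhood of zero, and it takes the value zero at a point $(a_t,e_t)+o(1)$. Time averages of $f_{t,\beta_\delta}$ lie in $C_{t,\beta_\delta}$, so $\beta_\delta\in\mathcal B^\circ$. This settles the case $\gamma=\infty$.

For finite $\gamma$, the two zeros give admissible loops $z_\omega$ on $[0,T_0]$ that start and end at $0$. They satisfy

$$
z_\omega'=\omega\delta\sqrt{a_t}\,\psi F_u+o(\delta).
$$

These loops can be concatenated with arbitrary signs, because every B-spline not supported in a single block has coefficient $\eta_0(t)$. Put $\Psi(s)=\int_0^s\psi$. Choosing the better sign on each block gives

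$$
T_0\,\Gamma_\gamma(f_{t,\beta_\delta})\ge E\max_{\omega=\pm1}J_{[0,T_0]}(z_\omega,\gamma W)\ge2\gamma\delta\sqrt{a_t}\;E\Big|\int_0^{T_0}\Psi F_u\cdot dW\Big|-o(\delta).
$$

The right side is positive for small $\delta$, uniformly in $t$. Hence $G_\gamma(\beta_\delta)>0$. ∎
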